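# Estimating Multivariate CDFs and Centerpoints with Halfspace Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that observes each point of a data stream in $[n]^d$ only through one halfspace query of its choice. For $d=1$ and fixed accuracy, $\Theta(\log n)$ points are necessary and sufficient to estimate the median or the CDF, and Okoroafor, Gupta, Kleinberg and Goh (2023) posed the extension to higher dimensions. For every fixed $d\ge2$ and every sufficiently small fixed accuracy, we determine the dependence on $n$ up to constant factors. Estimating the CDF takes $\Theta\big((\log n)^{4\lfloor d/2\rfloor}\big)$ points, for i.i.d. data and for arbitrary sequences fixed in advance. Finding an approximate centerpoint, the multivariate form of noisy binary search, takes $\Theta(\log^3 n)$ points in every dimension $d\ge 2$. The same rate holds for estimating the masses of all halfspaces, and for these two tasks it is attained even against an adaptive adversary. The proofs also give a Cramér–Wold inequality on the grid whose constant has the optimal order $(\log n)^{2\lfloor d/2\rfloor}$.

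## 1 Introduction

In many applications, a population can only be studied by asking each member a single yes/no question. When each member is described by one number, the natural question is a comparison with a threshold. Noisy binary search then finds an approximate median on a grid of size $n$ from $O(\log n)$ members, and repeating it at several quantiles recovers the cumulative distribution function (CDF).

When each member is described by a vector, the natural question is whether that vector lies in a halfspace. Two examples are the following:

- (i) a buyer with linear valuation $x$ accepts a product with features $u$ at price $p$ exactly when $\langle u,x\rangle\ge p$;
- (ii) a user with ideal point $x$ prefers one of two items exactly when $x$ lies on its side of their bisecting hyperplane.

This paper asks how many members must be queried in this setting. The logarithmic rate of the scalar problem fails in every dimension $d\ge2$, and medians and CDFs no longer have the same cost. We identify the correct power of $\log n$ for both. The model and results are given in Section 2, after a review of earlier work.

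### 1.1 Related Work

**Threshold queries in one dimension.** Noisy binary search goes back to Burnashev and Zigangirov (1974). The version that corresponds to quantile estimation was solved by Karp and Kleinberg (2007), with sharp constants by Gretta and Price (2024). Meister and Nietert (2021) used it to estimate a CDF from i.i.d. data and introduced an adversarial model. In that model, Okoroafor et al. (2023) obtained the tight bound $O(\epsilon^{-3}\log n)$ using exponential weights. Among their open problems (Section 7 of their paper), they propose estimating multivariate distributions from vector-valued samples and halfspace queries. This is the problem studied here.

**Multivariate one-bit feedback.** Castiglioni et al. (2026) estimate a $d$-dimensional CDF from $\epsilon^{-3}(\log n)^{O(d)}$ i.i.d. samples. Their queries are orthants, so each value of the CDF can be sampled directly. Lykouris et al. (2025) study regret under the feedback in example (i), with contexts chosen by nature and guarantees that depend on the number of buyer types. Gautier and Kitamura (2013) estimate smooth densities from passively observed halfspaces. If all the data points coincide, our problem becomes point location (see Hopkins et al., 2020), and $O(\log n)$ queries suffice on the grid.

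**Stability of the Cramér–Wold theorem.** A distribution is determined by its halfspace masses (Cramér and Wold, 1936). Zaitsev (1994) showed that this is unstable: two planar distributions can have uniformly close projections and distant CDFs. Section 5 gives the exact order of this instability on a grid.

## 2 Problem Setup and Contributions

### 2.1 Problem Setup

**Notation.** Let $n\ge2$ and $\mathcal X=[n]^d$. We identify subsets of $\mathcal X$ with their indicators. Let $\mathcal H$ be the finite family of sets $\{x\in\mathcal X:f(x)>0\}$ with $f$ affine. For $y\in\{0,\dots,n\}^d$, the orthant $O_y$ consists of the points $x$ with $x_i\le y_i$ for all $i$.

Logarithms are natural, and $\epsilon,\delta,\eta\in(0,1/2]$. Implied constants, and the positive constants $c$ and $C$, depend only on $d$. We write
$$\kappa=2\lfloor d/2\rfloor,\qquad L=\log(n/\epsilon).$$

**Queries and data.** In each round $t=1,\dots,T$, a point $x_t\in\mathcal X$ is generated. The learner chooses $h_t\in\mathcal H$, using its past observations and fresh randomness, and observes only $h_t(x_t)$. We consider three models.

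- *Stochastic:* the points are i.i.d. from an unknown distribution $P$.
- *Oblivious:* the points form an arbitrary sequence fixed in advance.
- *Adaptive:* $x_t$ may depend on everything that happened before round $t$.

In the last two models, $P$ denotes the empirical distribution of $x_1,\dots,x_T$.

**Tasks.** After round $T$, the learner must solve one of the following.

- *CDF estimation:* estimate $F(y)=P(O_y)$ to within $\epsilon$ for all $y$.
- *Halfspace estimation:* estimate $P(h)$ to within $\epsilon$ for all $h\in\mathcal H$.
- *Centerpoint estimation:* output $p\in\mathbb R^d$ of depth at least $\frac1{d+1}-\epsilon$.

The (Tukey) depth of $p$ is the least $P$-mass of a closed halfspace containing $p$. A point of depth at least $\frac1{d+1}$ always exists (Rado, 1946), and for $d=1$ it is a median. The sample complexity of a task is the least $T_0$ such that, for every $T\ge T_0$, some learner succeeds with probability at least $3/4$ on every instance.

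**Remark 1 (Reductions).** Given halfspace estimates of accuracy $\epsilon/2$, a point that maximizes the estimated depth has true depth within $\epsilon$ of the maximum. Thus centerpoint estimation reduces to halfspace estimation.

Also, $\log|\mathcal H|=O(\log n)$ (Appendix E). By Hoeffding's inequality, once $T\ge C\epsilon^{-2}\log(n/\delta)$, the empirical and population masses of all halfspaces and orthants agree to within $\epsilon$ with probability $1-\delta$. This sample size is dominated by the bounds below. Our upper bounds therefore pass to the stochastic model. Our stochastic lower bounds, proved for success probability $2/3$, pass to the other two models for fixed $\epsilon$ and large $n$. In both directions $\epsilon$ changes by a factor of two.

### 2.2 Summary of Contributions

For fixed $d$, sufficiently small fixed $\epsilon$, and $n\to\infty$, the sample complexities are as follows.

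| Task | Data | $d=1$ (known) | $d\ge2$ (this paper) |
|---|---|---|---|
| CDF | stochastic, oblivious | $\Theta(\log n)$ | $\Theta\big((\log n)^{4\lfloor d/2\rfloor}\big)$ |
| Centerpoint | all three models | $\Theta(\log n)$ | $\Theta(\log^3n)$ |
| Halfspaces | all three models | $\Theta(\log n)$ | $\Theta(\log^3n)$ |

- The CDF rate follows from an explicit representation of orthants by halfspaces (Theorems 6 and 9) and a parity construction showing that it is optimal (Theorem 13).
- The $\log^3n$ upper bound (Theorem 11) rests on tests that certify the agreement of two halfspaces and cost only $O(\log^2n)$ in variance. The matching lower bound (Theorem 14) shows that a hidden line must be located one scale at a time, at a cost of $\Omega(\log^2n)$ per scale.
- We obtain the optimal order of the constant in the Cramér–Wold inequality on $[n]^d$ (Corollary 15).

Our upper bounds are polynomial in $1/\epsilon$, but we do not claim that this polynomial is optimal. For CDF estimation against an adaptive adversary, our bounds differ by one factor of $\log n$.

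## 3 Algorithms and Upper Bounds

We first show how one halfspace query can stand in for other measurements, and then build the algorithms from this primitive.

### 3.1 Simulating Other Measurements

**Definition 2 (Weight).** For $\varphi:\mathcal X\to\mathbb R$, let
$$\mathrm{wt}_\eta(\varphi)=\min\Big\{\sum_{h\in\mathcal H}|c_h| \;:\; \max_{x\in\mathcal X}\Big|\varphi(x)-\sum_{h\in\mathcal H}c_hh(x)\Big|\le\eta\Big\}.$$

Given such coefficients with $\sum_h|c_h|=W$, the learner can query $h$ with probability $|c_h|/W$ and record $Z=W\,\mathrm{sgn}(c_h)\,h(x)$. Then
$$|Z|\le W\qquad\text{and}\qquad|\mathbb EZ-\varphi(x)|\le\eta\quad\text{for every }x\in\mathcal X.\tag{1}$$
We call this a *probe* of $\varphi$. It uses one round.

**Lemma 3 (Orthants).** Every orthant satisfies $\mathrm{wt}_\eta(O_y)=O\big(\log^{\kappa}(n/\eta)\big)$.

**Lemma 4 (Logarithms of norms).** Let $N=|f_1|+\dots+|f_k|$, where the $f_i$ are affine, and suppose that $|\log N|\le\Lambda$ on $\mathcal X$. Then $\mathrm{wt}_\eta(\log N)\le5\big(\Lambda+\log(1/\eta)\big)$.

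Both representations are explicit, and are derived in Appendix A.

### 3.2 CDF Estimation for Stochastic Data

We use the noisy binary search guarantee of Gretta and Price (2024, Theorem 1.1), in the quantile form given by Lau and Scarlett (2025, Appendix A).

**Proposition 5 (Noisy binary search).** Let $G$ be the CDF of a distribution on $[n]$, let $\tau\in(0,1)$, and let $0<\Delta\le\frac14\min(\tau,1-\tau)$. Using $O(\Delta^{-2}\log(n/\delta))$ threshold queries to independent samples, one can find $y\in[n]$ such that, with probability at least $1-\delta$,
$$G(y-1)<\tau+\Delta\qquad\text{and}\qquad G(y)>\tau-\Delta.$$

Given sets $\Gamma_1,\dots,\Gamma_d\subseteq\{0,\dots,n\}$ containing $0$, let $y^-$ be obtained from $y$ by rounding each $y_i$ down to $\Gamma_i$.

> **Algorithm 1.** Set $m=\lceil4d/\epsilon\rceil$.
>
> 1. For each $i\in[d]$ and $j\in[m-1]$, apply Proposition 5 to coordinate $i$ with $\tau=j/m$, $\Delta=1/(4m)$ and failure probability $\delta/(2dm)$. Let $\Gamma_i$ consist of $0$ and the outputs for coordinate $i$.
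> 2. For each $v\in\Gamma_1\times\dots\times\Gamma_d$, let $\hat F(v)$ be the average of $\lceil C\epsilon^{-2}L^{2\kappa}\log(m/\delta)\rceil$ probes of $O_v$ with $\eta=\epsilon/4$.
> 3. Return the function $y\mapsto\hat F(y^-)$.

**Theorem 6 (Stochastic CDF estimation).** Let $d\ge2$. In the stochastic model, Algorithm 1 succeeds with probability at least $1-\delta$, and its number of rounds is
$$O\Big(\epsilon^{-(d+2)}L^{2\kappa}\log\frac1{\epsilon\delta}\Big).\tag{2}$$

*Proof.* See Appendix B. ∎

### 3.3 An Algorithm for Adversarial Data

With adversarial data, the learner cannot fix a discretization after an initial phase. Instead, in every round it approximates each target set by one of a few functions, and it monitors the approximation error.

**Definition 7 (Cover).** Fix a family $\mathcal R$ of subsets of $\mathcal X$, a tolerance $\eta$, an integer $r$, and $W_1,W_2\ge1$. A *cover* consists of $r$ pairs of functions $(g_j,\varphi_j)$ and an index $j(R)\in[r]$ for each $R\in\mathcal R$, such that
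$$|R-g_{j(R)}|\le\varphi_{j(R)}\text{ on }\mathcal X,\qquad \mathrm{wt}_\eta(g_j)\le W_1,\qquad\mathrm{wt}_\eta(\varphi_j)\le W_2.$$
It is *good* for a distribution $\mu$ on $\mathcal X$ if $\mathbb E_\mu\varphi_j\le\eta$ for all $j$.

The following algorithm extends the exponential-weights and importance-weighting scheme of Okoroafor et al. (2023). We make no claim about its running time.

> **Algorithm 2.** Set $\beta=\eta/(2rW_2^2)$. In each round $t$:
>
> 1. Form the distribution $w_t(R)\propto\exp\big(\beta\sum_{s<t}\hat\varphi_s(R)\big)$ on $\mathcal R$.
> 2. Draw a cover from a distribution under which $\mathbb E\sum_Rw_t(R)\varphi_{j(R)}(x)\le2\eta$ for every $x\in\mathcal X$.
> 3. Choose one of the $2r$ functions in the cover uniformly at random, and probe it to obtain $Z$.
> 4. If $g_j$ was chosen, set $\hat g_t(R)=2rZ$ for all $R$ with $j(R)=j$. If $\varphi_j$ was chosen, set $\hat\varphi_t(R)=2rZ$ for these $R$. Set all other values $\hat g_t(R)$ and $\hat\varphi_t(R)$ to zero.
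>
> Return $\hat P(R)=\frac1T\sum_t\hat g_t(R)$ for each $R\in\mathcal R$.

**Lemma 8 (Guarantee for Algorithm 2).** Suppose that every $\mu$ has a good cover. Then Step 2 is always feasible. In the adaptive model, each fixed $R\in\mathcal R$ satisfies $|\hat P(R)-P(R)|\le11\eta$ with probability at least $1-\delta$, provided that
$$T\ge\frac{2r}{\eta^2}\max\Big\{W_1^2\log\frac4\delta,\;W_2^2\log\frac{4|\mathcal R|}\delta\Big\}.$$

*Proof.* See Appendix C. ∎

**Theorem 9 (Adversarial CDF estimation).** Let $d\ge2$. In the oblivious model, the number of rounds in (2) suffices for CDF estimation with probability $1-\delta$. In the adaptive model, $O\big(\epsilon^{-(d+2)}L^{2\kappa}\log(n/\delta)\big)$ rounds suffice.

*Proof.* See Appendix D. ∎

### 3.4 Halfspaces and Centerpoints

For halfspaces, the obvious error bound $\varphi$ is built from indicators of the regions where two halfspaces disagree. Such an indicator can have weight $\Omega(\log^2n)$, by Lemma 12 below with $d=2$, and using it in Lemma 8 would give only $O(\log^5n)$. The next lemma reduces the weight to $O(\log n)$.

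**Lemma 10 (Covers of logarithmic weight).** For $\mathcal R=\mathcal H$, every $\mu$ has a good cover with $r=O(\eta^{-2d})$, $W_1=1$ and $W_2=O(\log(n/\eta))$.

*Proof outline.* A cutting groups the halfspaces into simplices with vertices $v_0,\dots,v_d$. If two halfspaces in one simplex disagree at $x$, then some $v_i(x)$ and $v_j(x)$ have opposite signs, and $\log|v_j(x)/v_i(x)|$ lies near an interval determined by the two halfspaces. If this interval is short, we test for opposite signs at that one scale. If it is long, we ignore the signs and test only the ratio. Each test combines a bounded number of the functions in Lemma 4. The full proof is in Appendix E. ∎

**Theorem 11 (Halfspace and centerpoint estimation).** In all three models, halfspace estimation and centerpoint estimation can be solved with probability $1-\delta$ in
$$O\big(\epsilon^{-(2d+2)}L^2\log(n/\delta)\big)\text{ rounds.}$$

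*Proof.* Apply Lemmas 8 and 10 with $\eta=\epsilon/11$ and failure probability $\delta/|\mathcal H|$, and take a union bound. This solves halfspace estimation in the adaptive model. The other claims follow from Remark 1. ∎

## 4 Lower Bounds

Both lower bounds hold in the stochastic model and use data spread evenly over many scales. Let $m$ be the largest integer such that $N=64^m$ satisfies $2N^3+1\le n$, and put $\ell=\log N=\Theta(\log n)$. After a translation, $\mathcal X$ contains the integer points of the cube $[-N^3,N^3]^d$.

Let $\xi=\pm\lfloor e^U\rfloor$, where $U$ is uniform on $[\ell,2\ell]$ and the sign is uniform and independent. For all $0<u\le v$,
$$\mathbb P(u\le|\xi|\le v)\le\frac{\log(v/u)+1/N}{\ell}.\tag{3}$$
Indeed, the event is empty if $v<N$, and otherwise it implies $e^U\in[u,v+1]$.

Our instances are supported on the cube and give a constant mixture weight to $P_{\rm cor}$, the uniform distribution on its corners. A query that does not separate the corners is constant on the cube, so we may assume that none is asked. Every other query has answer probability in $[c,1-c]$. On this range, the binary relative entropy satisfies
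$$\mathrm{kl}(p\,\|\,p')\le C(p-p')^2.\tag{4}$$

### 4.1 Lower Bound for CDF Estimation

**Lemma 12 (Correlation with parity).** Let $d\ge2$, let $\boldsymbol\xi=(\xi_1,\dots,\xi_d)$ consist of independent copies of $\xi$, and let $\chi=\prod_i\mathrm{sgn}\,\xi_i$. Every halfspace $h$ satisfies $|\mathbb E[\chi\,h(\boldsymbol\xi)]|\le C\ell^{-\kappa}$.

*Proof.* See Appendix F.1. ∎

**Theorem 13 (CDF lower bound).** Let $d\ge2$, $\epsilon\le2^{-d-2}$ and $n\ge n_0(d)$. Stochastic CDF estimation with success probability $2/3$ requires $T=\Omega\big(\epsilon^{-2}(\log n)^{2\kappa}\big)$.

*Proof.* Put $\alpha=2^{d+2}\epsilon$. Let $Q_\pm$ have density $1\pm\alpha\chi$ with respect to the law of $\boldsymbol\xi$, and let $P_\pm=\frac12P_{\rm cor}+\frac12Q_\pm$.

At the origin, the CDFs of $P_+$ and $P_-$ differ by $\alpha2^{-d}=4\epsilon$. The two transcript distributions of a successful learner are therefore at total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$.

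By Lemma 12, $|P_+(h)-P_-(h)|\le C\epsilon\ell^{-\kappa}$ for every query $h$. The chain rule and (4) bound the same relative entropy by $CT\epsilon^2\ell^{-2\kappa}$, and the claim follows. ∎

### 4.2 Lower Bound for Centerpoints

**Theorem 14 (Centerpoint lower bound).** Let $d\ge2$, $\epsilon<\frac1{2(d+1)(d+2)}$ and $n\ge n_0(d)$. Stochastic centerpoint estimation with success probability $2/3$ requires $T=\Omega(\log^3n)$. The same holds for halfspace estimation with accuracy $\epsilon/2$.

*Proof outline.* A constant fraction of the data has the form $(\xi,w\xi,0,\dots,0)$ for an unknown slope $w$, and every approximate centerpoint reveals $w$. Since $\xi$ is symmetric, a query of slope $\theta$ depends on $w$ only through $|w-\theta|$. By (3), doubling this distance changes the answer probability by only $O(1/\ell)$. We show that each of $\Omega(\ell)$ digits of $w$ requires $\Omega(\ell^2)$ queries near its own scale, and that a query contributes only $O(1)$ in total over all scales. The full proof is in Appendix F.2. ∎

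## 5 A Sharp Cramér–Wold Inequality

For distributions $P,Q$ on $[n]^d$, define
$$d_K(P,Q)=\max_y|P(O_y)-Q(O_y)|,\qquad d_H(P,Q)=\max_{h\in\mathcal H}|P(h)-Q(h)|.$$

**Corollary 15.** For fixed $d\ge2$ and $n\to\infty$,
$$\sup_{P\ne Q}\frac{d_K(P,Q)}{d_H(P,Q)}=\Theta\big((\log n)^{2\lfloor d/2\rfloor}\big).$$

*Proof.* The pair $P_\pm$ from Theorem 13 gives the lower bound. For the upper bound, Lemma 3 yields
$$d_K\le C\log^\kappa(n/\eta)\,d_H+\eta\|P-Q\|_1.$$
The mass of a point is a signed sum of $2^d$ values of the CDF, so $\|P-Q\|_1\le(2n)^dd_K$. Take $\eta=\frac12(2n)^{-d}$ and rearrange. ∎

## Appendix A. Proofs of Lemmas 3 and 4 (Weight Bounds)

Since $\mathcal H$ is finite, an integral of halfspace indicators against a signed measure of total variation $W$ is a combination $\sum_hc_hh$ with $\sum_h|c_h|\le W$. The constant $1$ belongs to $\mathcal H$, and $\mathrm{sgn}f=\mathbf 1\{f>0\}-\mathbf 1\{-f>0\}$.

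### A.1 Orthants

The construction is a regularized form of the multivariate Fourier inversion formula (see Shephard, 1991).

The affine functions $z_i=2(y_i-x_i)+1$ satisfy $1\le|z_i|\le2n$ on $\mathcal X$, and
$$O_y=2^{-d}\sum_{S\subseteq[d]}\prod_{i\in S}\mathrm{sgn}\,z_i.$$
When $|S|$ is even, insert the extra factor $\mathrm{sgn}\,1$. After relabeling, it suffices to bound the weight of $\prod_{i=0}^k\mathrm{sgn}\,z_i$, where $k\le\kappa$ is even and $1\le|z_i|\le2n$. The case $k=0$ is immediate, so let $k\ge2$.

Put $b=2^{d+2}n/\eta$, and let $\nu$ be the signed measure on $\mathbb R$ with density
$$\frac1\pi\Big(\frac\theta{\theta^2+b^{-2}}-\frac\theta{\theta^2+b^2}\Big).$$
Its total variation is $\frac4\pi\log b$, and its Fourier transform is
$$\int e^{\mathrm iu\theta}\,d\nu(\theta)=\mathrm i\,\mathrm{sgn}(u)\big(e^{-|u|/b}-e^{-b|u|}\big).$$
The integrals $\frac2\pi\int_0^M\sin(tu)\frac{dt}t$ are uniformly bounded and converge to $\mathrm{sgn}\,u$ as $M\to\infty$. Dominated convergence and Fubini's theorem therefore give
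$$\int\mathrm{sgn}\Big(z_0+\sum_{i=1}^k\theta_iz_i\Big)\,d\nu^{\otimes k}(\theta)=(-1)^{k/2}\,J\prod_{i=1}^k\mathrm{sgn}\,z_i,\tag{5}$$
where
$$J=\frac2\pi\int_0^\infty\sin(tz_0)\prod_{i=1}^k\big(e^{-t|z_i|/b}-e^{-tb|z_i|}\big)\frac{dt}t=\frac2\pi\sum_{A\subseteq[k]}(-1)^{|A|}\arctan\frac{z_0}{c_A}$$
and $c_A=b\sum_{i\in A}|z_i|+b^{-1}\sum_{i\in[k]\setminus A}|z_i|$.

The term $A=\varnothing$ is within $2nk/b$ of $\mathrm{sgn}\,z_0$. Every other term has absolute value at most $2n/b$. Hence $|J-\mathrm{sgn}\,z_0|\le2n(k+2^k)/b\le\eta$. Up to the sign $(-1)^{k/2}$, (5) is thus a representation with error $\eta$ and weight at most $2(\frac4\pi\log b)^k$. ∎

### A.2 Logarithms of Norms

We use Cauchy projections, as in Indyk (2006). Let $C_1,\dots,C_k$ be independent standard Cauchy variables. Then $\sum_iC_if_i(x)$ has the law of $N(x)C_1$. With $u=\log N(x)$ and $p(v)=\frac1\pi\arctan e^{-v}$, we have
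$$\mathbb P\Big(\sum_iC_if_i(x)>e^t\Big)=p(t-u).$$
Put $S=\Lambda+\log(1/\eta)$ and $\Phi(u)=2\int_{-S}^Sp(t-u)\,dt-S$. As a function of $x$, this is a combination of halfspaces of weight at most $5S$.

The identity $p(v)+p(-v)=\frac12$ gives $\Phi(0)=0$ and $\Phi'(u)=1-2p(S+u)-2p(S-u)$. Since $0\le p(v)\le e^{-v}/\pi$, integration yields $|\Phi(u)-u|\le e^{|u|-S}\le\eta$. ∎

## Appendix B. Proof of Theorem 6 (Stochastic CDF Estimation)

With probability at least $1-\delta/2$, all the searches succeed. Let $F_i$ be the $i$-th marginal CDF. We claim that, on this event, $F_i(y_i)-F_i(y_i^-)\le2/m$ for every $y_i$.

Otherwise, some $j\in[m-1]$ satisfies $F_i(y_i^-)\le j/m-\Delta$ and $j/m+\Delta\le F_i(y_i)$. The output $v\in\Gamma_i$ of that search has $F_i(v)>F_i(y_i^-)$ and $F_i(v-1)<F_i(y_i)$. Thus $y_i^-<v\le y_i$, contradicting the definition of $y_i^-$.

It follows that
$$0\le F(y)-F(y^-)\le\sum_{i=1}^d\big(F_i(y_i)-F_i(y_i^-)\big),\tag{6}$$
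and the right side is at most $2d/m\le\epsilon/2$.

By (1), Lemma 3 and Hoeffding's inequality, the at most $m^d$ averages in Step 2 are all accurate to $\epsilon/2$ with probability at least $1-\delta/2$. Step 2 uses the number of rounds in (2). Step 1 uses $O(\epsilon^{-3}\log\frac n{\epsilon\delta})$ rounds, which is of no larger order. ∎

## Appendix C. Proof of Lemma 8 (Guarantee for Algorithm 2)

**Feasibility.** Associate with each cover the vector $\big(\sum_Rw_t(R)\varphi_{j(R)}(x)\big)_{x\in\mathcal X}$. Suppose that the convex hull of these vectors misses the open convex set $(-\infty,2\eta)^{\mathcal X}$. A separating hyperplane then gives a distribution $\mu$ whose inner product with each of the vectors is at least $2\eta$. This is impossible for a cover that is good for $\mu$. Hence a finitely supported distribution satisfies Step 2.

**One round.** Let bars denote conditional expectations given the past and $x_t$. By (1), Definition 7 and Step 2,
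$$|\bar g_t(R)-R(x_t)|\le\bar\varphi_t(R)+2\eta,\qquad\sum_Rw_t(R)\bar\varphi_t(R)\le3\eta.\tag{7}$$
Put $\beta_i=\eta/(2rW_i^2)$, so that $\beta_2=\beta$. Let $\zeta_t=\pm\hat g_t(R)$ with $i=1$, or $\zeta_t=\pm\hat\varphi_t(R)$ with $i=2$. Then $|\beta_i\zeta_t|\le1$, and the conditional second moment of $\zeta_t$ is at most $2rW_i^2$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
$$\mathbb E\big[e^{\beta_i\zeta_t}\mid\text{past},x_t\big]\le1+\beta_i\bar\zeta_t+\beta_i\eta\le e^{\beta_i(\bar\zeta_t+\eta)}.\tag{8}$$

**All rounds.** Let $\Psi_t=\sum_R\exp\big(\beta\sum_{s\le t}\hat\varphi_s(R)\big)$. By (7) and the first inequality in (8), $\mathbb E\Psi_T\le|\mathcal R|e^{4\beta\eta T}$. For the fixed set $R$, Markov's inequality gives
$$\mathbb P\Big(\sum_t\hat\varphi_t(R)>5\eta T\Big)\le|\mathcal R|e^{-\beta\eta T}\le\delta/4.$$
Likewise, (8) gives
$$\mathbb P\Big(\sum_t(\zeta_t-\bar\zeta_t)>2\eta T\Big)\le e^{-\beta_i\eta T}\le\delta/4.$$
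Apply the latter to $\hat g_t(R)$, $-\hat g_t(R)$ and $-\hat\varphi_t(R)$. With probability at least $1-\delta$,
$$\sum_t\bar\varphi_t(R)\le7\eta T\qquad\text{and}\qquad\Big|\sum_t\big(\hat g_t(R)-\bar g_t(R)\big)\Big|\le2\eta T.$$
Together with (7), these give $|\hat P(R)-P(R)|\le11\eta$. ∎

## Appendix D. Proof of Theorem 9 (Adversarial CDF Estimation)

Let $m=\lceil d/\eta\rceil$. For a nondecreasing $G:\{0,\dots,n\}\to[0,1]$, let $\Gamma(G)$ consist of $0$ and, for each $j\in[m]$, the least $v$ with $G(v)\ge j/m$, if there is one. Rounding down to $\Gamma(G)$ decreases $G$ by at most $1/m$.

**Covers.** Let $\mathcal R$ be the family of orthants, each indexed by one corner $y$. Given $\mu$ with marginal CDFs $G_i$, put $\Gamma_i=\Gamma(G_i)$. For $v\in\prod_i\Gamma_i$, let $v_i^+$ be the largest element of $\{0,\dots,n\}$ that rounds down to $v_i$. Define
$$g_v=O_v,\qquad\varphi_v(x)=\sum_{i=1}^d\mathbf 1\{v_i<x_i\le v_i^+\},$$
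and assign $O_y$ to the index $y^-$. This cover is good for $\mu$, with $r=(m+1)^d$ (repeating pairs if necessary), $W_1=O(\log^\kappa(n/\eta))$ and $W_2=2d$.

**Adaptive model.** Apply Lemma 8 with $\eta=\epsilon/11$ and failure probability $\delta/|\mathcal R|$. This argument is also valid for $d=1$, where $\kappa=0$ and it uses $O(\epsilon^{-3}\log(n/\delta))$ rounds.

**Oblivious model.** Split the rounds uniformly at random into groups $0,\dots,d$ whose sizes differ by at most one. We use three events, each of probability at least $1-\delta/3$.

1. The empirical CDF of every group is within $\eta$ of $F$. By Hoeffding's inequality for sampling without replacement, $T\ge C\eta^{-2}\log(n/\delta)$ suffices.
2. For every $i\in[d]$, the one-dimensional algorithm, run on coordinate $i$ of group $i$, has accuracy $\eta$. Here $T\ge C\eta^{-3}\log(n/\delta)$ suffices. Clip its output to $[0,1]$ and take running maxima to obtain $\hat F_i$. Neither operation increases the error. Set $\Gamma_i=\Gamma(\hat F_i)$.
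3. Algorithm 2, run on group $0$, has accuracy $11\eta$ on every $O_v$ with $v\in\prod_i\Gamma_i$.

For the third event, condition on the split. Because the sequence is fixed, the run on group $0$ is then independent of the sets $\Gamma_i$. We may therefore apply Lemma 8 with failure probability $\delta/(3(m+1)^d)$, for which it suffices that
$$T\ge C\eta^{-(d+2)}\Big(\log^{2\kappa}\frac n\eta\,\log\frac1{\eta\delta}+\log\frac n{\eta\delta}\Big).$$

Return $y\mapsto\hat P(O_{y^-})$. On the three events, $\hat F_i$ is within $2\eta$ of $F_i$, so (6) bounds the rounding error by $d(1/m+4\eta)$. The total error is at most $(4d+13)\eta$. Taking $\eta=\epsilon/(4d+13)$ gives (2). ∎

## Appendix E. Proof of Lemma 10 (Covers of Logarithmic Weight)

We use the cutting lemma of Chazelle and Friedman (1990), in its weighted form (see Matoušek, 1992).

**Proposition 16 (Cutting lemma).** Consider finitely many hyperplanes in $\mathbb R^d$ with nonnegative weights of sum at most $1$, and let $m\ge1$. Then $\mathbb R^d$ can be covered by $O(m^d)$ cells, each an intersection of at most $d+1$ closed halfspaces, such that the hyperplanes meeting the interior of any one cell have total weight at most $1/m$.

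Put $D=d+1$ and $m=\lceil60D^3/\eta\rceil$. Let $\|f\|$ be the $\ell_1$ norm of the $D$ coefficients of an affine function $f$. Then $|f|\le n\|f\|$ on $\mathcal X$.

**Step 1: Margins.** For $h\in\mathcal H$, the constraints $(2h(x)-1)f(x)\ge1$, $x\in\mathcal X$, define a nonempty pointed polyhedron. A vertex is determined by $D$ equations of the form $f(x)=\pm1$, so $|\mathcal H|\le(2n^d)^D$. By Cramer's rule, a vertex has $\|f\|\le D\cdot D!\,n^D$. After normalizing, $h=\mathbf 1\{f_h>0\}$, where
$$\|f_h\|=1\qquad\text{and}\qquad|f_h|\ge\gamma:=(D\cdot D!\,n^D)^{-1}\text{ on }\mathcal X.$$

**Step 2: Simplices.** The sphere $\|f\|=1$ has $2^D$ facets, each of dimension $d$. In the affine hull of each facet, apply Proposition 16 to the nonempty sets $\{f:f(x)=0\}$, with weights $\mu(x)$. Intersect the cells with the facet, and triangulate each full-dimensional piece into $O(1)$ simplices. This covers the sphere by $O(m^d)$ simplices. The vertices $v_0,\dots,v_d$ of each satisfy
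$$\mu\{x:v_i(x)v_j(x)<0\text{ for some }i,j\}\le1/m,\tag{9}$$
since the hyperplane of any such $x$ meets the interior of the simplex.

Assign each $h$ to one simplex containing $f_h$, and write $f_h$ as a convex combination of its vertices. Mix the coefficient vector with the uniform vector, giving the latter weight $\gamma/(4n)$. This changes the function by at most $\gamma/2$ on $\mathcal X$. We obtain a strictly positive probability vector $\lambda=\lambda(h)$ with
$$h=\mathbf 1\Big\{\sum_i\lambda_iv_i>0\Big\},\qquad\Big|\sum_i\lambda_iv_i\Big|\ge\frac\gamma2\text{ on }\mathcal X.\tag{10}$$

**Step 3: Classes.** Fix a simplex and an ordered pair $i\ne j$. Put
$$\rho=\frac\gamma{2D},\qquad N_i=|v_i|+\rho,\qquad N_j=|v_j|+\rho,\qquad u=\log\frac{N_j}{N_i}.$$
With $s(v)=1/(1+e^{-v})$, define the following functions of $x$ for $a\in\mathbb R$:
$$\sigma_a=\log(e^{a+1}N_i+N_j)-\log(e^aN_i+N_j)=\int_0^1s(a+t-u)\,dt.$$
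Set $\sigma_{-\infty}=0$ and $\sigma_\infty=1$.

The map $a\mapsto\mathbb E_\mu\sigma_a$ is continuous and strictly increasing from $0$ to $1$. Choose $-\infty=a_0<a_1<\dots<a_m=\infty$ with $\mathbb E_\mu\sigma_{a_k}=k/m$. We have $|u|=O(\log n)$, $\sigma_a\le e^{a+1-u}$ and $1-\sigma_a\le e^{u-a}$. Hence every finite $a_k$ satisfies $|a_k|=O(\log(n/\eta))$.

Place two halfspaces of this simplex in the same class if, for every ordered pair $(i,j)$, their values of $\log(\lambda_i/\lambda_j)$ lie in the same interval $[a_k,a_{k+1})$ of that pair. A class is determined by the signs of the $O(m)$ linear functions $\lambda_i-e^{a_k}\lambda_j$ on a $d$-dimensional affine space. There are thus $O(m^d)$ classes per simplex, and $r=O(m^{2d})$ in total.

**Step 4: Tests.** Fix a class, and let $I_{ij}=[a,b)$ be its interval for the pair $(i,j)$.

If $b-a\ge1$, define
$$\psi_{ij}=\sigma_b-\sigma_a=\int_a^b\!\int_0^1s'(v+t-u)\,dt\,dv.\tag{11}$$
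Then $\psi_{ij}\ge0$ and $\mathbb E_\mu\psi_{ij}=1/m$.

If $b-a<1$, put $z=e^av_i$ and $z'=v_j$, and define
$$\psi_{ij}=\log\big(2|z|+2|z'|+\rho\big)-\log\big(|z|+|z'|+|z+z'|+\rho\big).\tag{12}$$
This function takes values in $[0,\log2]$ and vanishes unless $v_iv_j<0$. By (9), $\mathbb E_\mu\psi_{ij}\le1/m$.

Let $g$ be any member of the class, and let $\varphi=60D\sum_{i\ne j}\psi_{ij}$. Then $g$ has weight at most $1$, $\varphi\ge0$, and $\mathbb E_\mu\varphi\le60D^3/m\le\eta$.

Moreover, $\varphi$ is a linear combination, with $O(1)$ total absolute coefficient, of the constant $1$ and of functions covered by Lemma 4 with $\Lambda=O(\log(n/\eta))$. Applying that lemma with tolerance $c\eta$ gives $\mathrm{wt}_\eta(\varphi)=O(\log(n/\eta))$.

**Step 5: Disagreements are detected.** It remains to show that $\varphi(x)\ge1$ whenever two members $h,h'$ of the class have $h(x)=1$ and $h'(x)=0$. Let $\lambda,\lambda'$ be their coefficient vectors, and evaluate all functions at $x$.

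Choose $i$ to maximize $\lambda_iv_i$, and choose $j$ to minimize $\lambda'_jv_j$. Then $v_i>0>v_j$. By (10), the positive terms of $\sum_k\lambda_kv_k$ outweigh its negative terms by at least $\gamma/2$, and the reverse holds for $\lambda'$. Therefore
$$D\lambda_iv_i\ge\frac\gamma2+\lambda_j|v_j|,\qquad D\lambda'_j|v_j|\ge\frac\gamma2+\lambda'_iv_i.$$
It follows that
$$|v_i|,|v_j|\ge\rho\qquad\text{and}\qquad\frac1D\cdot\frac{\lambda'_i}{\lambda'_j}\le\frac{|v_j|}{|v_i|}\le D\cdot\frac{\lambda_i}{\lambda_j}.\tag{13}$$

Suppose that $I_{ij}$ has length at least $1$. By (13), $u$ is within $\log(2D)$ of $I_{ij}$. Restrict the outer integral in (11) to a unit subinterval nearest to $u$. On it, $|v+t-u|\le\log(2D)+2$. Since $s'(v)\ge e^{-|v|}/4$, we get
$$\psi_{ij}\ge\frac1{8e^2D}\ge\frac1{60D}.$$

Suppose instead that $I_{ij}$ has length less than $1$. By (13), $1/D\le|z'/z|\le eD$ and $|z'|\ge\rho$. Since $zz'<0$, (12) gives
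$$\psi_{ij}=\log\Big(1+\frac{2\min(|z|,|z'|)}{2\max(|z|,|z'|)+\rho}\Big)\ge\log\Big(1+\frac2{3eD}\Big)\ge\frac1{60D}.$$

In both cases $\varphi(x)\ge1$. Thus $|h-g|\le\varphi$ for every member $h$ of the class. ∎

## Appendix F. Proofs of the Lower Bounds

### F.1 Proof of Lemma 12 (Correlation with Parity)

Write $h=\mathbf 1\{f>0\}$ with $f(x)=a_0+\sum_ia_ix_i$. The support is finite, so after a perturbation $f$ does not vanish on it and all $a_i$ are nonzero. Since $\mathbb E\chi=0$, we have $\mathbb E[\chi h]=\frac12\mathbb E[\chi\,\mathrm{sgn}f]$. Negating $f$ or reflecting a coordinate changes only the sign of this quantity, so we may assume that all $a_i>0$.

Put $y_0=a_0$ and $y_i=a_i|\xi_i|$ for $i\in[d]$. The variables $y_1,\dots,y_d$ are independent, and each satisfies (3).

Let $A=\{1,\dots,d\}$ if $d$ is odd, and $A=\{0,\dots,d\}$ if $d$ is even. For uniform $s\in\{\pm1\}^{d+1}$,
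$$\mathbb E[\chi\,\mathrm{sgn}f\mid y]=\mathbb E_s\Big[\prod_{i\in A}s_i\cdot\mathrm{sgn}\sum_{i=0}^ds_iy_i\Big].$$
Indeed, $|A|$ is odd, so the integrand is invariant under $s\mapsto-s$ and we may fix $s_0=1$.

Let $j$ minimize $y_j$ over $A$. The right side vanishes unless $s_j$ can affect the sign, which requires
$$\Big|\sum_{i\ne j}s_iy_i\Big|\le y_j\quad\text{for some }s.\tag{14}$$
It therefore suffices to bound the probability of (14).

Since $d\ge2$, we can choose $k\in[d]\setminus\{j\}$ with $y_k=\max_{i\in[d]}y_i$. Let $t\ge0$ be the integer with $e^t\le y_k/y_j<e^{t+1}$. We take a union bound over $(j,k,s,t)$. For given $j$ and $k$, at most $2\ell+2$ values of $t$ are possible. Each choice imposes two conditions.

*Condition on $y_k$.* Given the other variables, $y_k$ is at least $e^ty_j$ and lies in a specified interval of length $2y_j$. By (3), this has conditional probability at most $(2e^{-t}+1/N)/\ell$.

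*Condition on the other variables.* If $d$ is odd, the $d-2$ variables $y_i$ with $i\in[d]\setminus\{j,k\}$ lie in $[y_j,e^{t+1}y_j]$.

If $d$ is even, then $y_j\le y_0\le d\,y_k$. The second inequality is immediate when $j=0$ and follows from (14) otherwise. Hence the $d-1$ variables $y_i$ with $i\in[d]\setminus\{k\}$ lie in $[y_0e^{-t-1}/d,\;y_0e^{t+1}]$.

In either case $\kappa-1$ variables are constrained. By (3), conditioning on $y_j$ in the odd case, this has probability at most $\min\{1,(C(t+1)/\ell)^{\kappa-1}\}$.

Combining the two conditions, the probability of (14) is at most
$$C\ell^{-\kappa}\sum_{t\ge0}e^{-t}(t+1)^{\kappa-1}+\frac CN=O(\ell^{-\kappa}).\qquad∎$$

### F.2 Proof of Theorem 14 (Centerpoint Lower Bound)

**Step 1: Instances.** For an integer $0\le w<N$, let $Q_w$ give weight $\frac2{d+2}$ to the law of $(\xi,w\xi,0,\dots,0)$, and weight $\frac1{d+2}$ to each of the $d$ points
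$$e_1+N^3e_2,\qquad e_1-N^3e_2,\qquad e_3,\ \dots,\ e_d.$$
Put $\alpha=\frac1{2(d+1)(d+2)}$ and $P_w=(1-\alpha)Q_w+\alpha P_{\rm cor}$.

A correct output $p$ has $P_w$-depth greater than $\frac1{d+1}-\alpha=\frac1{d+2}+\alpha$. Its $Q_w$-depth is therefore greater than $\frac1{d+2}$.

Each of the linear functions $x_2-wx_1,x_3,\dots,x_d$ is positive on a set of $Q_w$-mass at most $\frac1{d+2}$, and negative on a set of mass at most $\frac1{d+2}$. All of them must therefore vanish at $p$. Also $p\ne0$, because $\{x_1+x_3+\dots+x_d\le0\}$ has mass $\frac1{d+2}$. Thus $w=p_2/p_1$, and a successful learner identifies $w$.

**Step 2: Queries.** On a finite grid, we may perturb and negate the affine function of a query without changing the information it gives. We can thus assume that its restriction to the $(x_1,x_2)$-plane is $x_2-\theta x_1-b$. By the symmetry of $\xi$, the answer probability is
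$$p_0+\pi_0\,q_b(|w-\theta|),\qquad\text{where }q_b(\rho)=\mathbb P(\rho\xi>b).\tag{15}$$
Here $\pi_0=2(1-\alpha)/(d+2)$, and $p_0$ depends on the query but not on $w$. The expression remains in $[c,1-c]$ if $q_b$ is replaced by any number in $[0,1]$.

For $0<\rho<\rho'$, the events $\{\rho\xi>b\}$ and $\{\rho'\xi>b\}$ can differ only when $|b|/\rho'\le|\xi|\le|b|/\rho$. By (3),
$$|q_b(\rho)-q_b(\rho')|\le\frac{\min\{\ell,|\log(\rho/\rho')|\}}\ell+\frac1N.\tag{16}$$
This bound also holds trivially when $\rho=0$.

**Step 3: The prior.** Let $w_1,\dots,w_m$ be independent and uniform on $\{0,4,\dots,60\}$. For $0\le k\le m$, put
$$\Delta_k=64^{m-k},\qquad c_k=\sum_{j=1}^kw_j\Delta_j,\qquad I_k=(c_k-2\Delta_k,\;c_k+2\Delta_k),$$
and let $w=c_m$. Then $0\le c_j-c_k<\Delta_k$ for $j\ge k$, and $I_{k+1}\subseteq I_k$. Given $c_k$, the 16 possible intervals $I_{k+1}$ are disjoint. Hence, for each fixed $\theta$,
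$$\mathbb P(\theta\in I_{k+j}\mid c_k)\le16^{-j}.\tag{17}$$

Define $\rho_k(\theta)=\max\{|\theta-c_k|,\Delta_k\}$, and let $\omega_k(\theta)=(\Delta_k/\rho_k(\theta))^2\le1$ be the *charge* of the query at level $k$. We need two properties of the charges:
$$\sum_{k=0}^{m-1}\omega_k(\theta)\,\mathbf 1\{\theta\notin I_{k+1}\}\le3,\tag{18}$$
$$\mathbb E\Big[\big(q_b(|w-\theta|)-q_b(\rho_k(\theta))\big)^2\Bigm|c_k\Big]\le\frac{C\omega_k(\theta)}{\ell^2}+\frac2{N^2}\qquad(k\le m/2).\tag{19}$$

*Proof of (18).* Let $j\ge1$ be the least index with $\theta\notin I_j$. If there is none, the sum is zero. The terms with $k<j-1$ vanish, and the term $k=j-1$ is at most $1$. For $k\ge j$, we have $|\theta-c_k|\ge\Delta_j$, so $\omega_k(\theta)\le64^{-2(k-j)}$. Summing proves (18).

*Proof of (19).* Let $Y=\min\{\ell,|\log(|w-\theta|/\rho_k(\theta))|\}$. By (16), it suffices to show that $\mathbb E[Y^2\mid c_k]\le C\omega_k(\theta)$.

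If $\theta\notin I_k$, the ratio $|w-\theta|/\rho_k(\theta)$ is within $\Delta_k/\rho_k(\theta)\le\frac12$ of $1$. Hence $Y^2\le4\omega_k(\theta)$.

If $\theta\in I_k$, then $\Delta_k\le\rho_k(\theta)<2\Delta_k$, so $\omega_k(\theta)\ge\frac14$. Also $|w-\theta|<3\Delta_k$. On the event $\theta\in I_{k+j-1}\setminus I_{k+j}$, we have $|w-\theta|\ge\Delta_{k+j}$, and so $Y\le\log(2\cdot64^j)$. On the event $\theta\in I_m$, we use $Y\le\ell$. By (17) and $\ell=m\log64$,
$$\mathbb E[Y^2\mid c_k]\le\sum_{j\ge1}16^{1-j}\log^2(2\cdot64^j)+16^{-m/2}\ell^2=O(1).$$
This proves (19).

**Step 4: Change of measure at one level.** We may assume that $T\le\ell^3$, as otherwise there is nothing to prove. By averaging over its random seed, we may also assume that the learner is deterministic and that its estimate $\hat w$ equals $w$ with probability at least $2/3$ under the prior. Let $\mathbb P$ denote the joint law of $w$ and the answers, and let $(\theta_t,b_t)$ describe the $t$-th query.

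Fix $k\le m/2$. Define another joint law $\mathbb Q$ with the same prior, under which the answers are generated from (15) with $\rho_k(\theta)$ in place of $|w-\theta|$. Under $\mathbb Q$, conditionally on $c_k$, the transcript is independent of $w_{k+1},\dots,w_m$.

Let $B=c_*\ell^2$, where $c_*>0$ is a small constant. Let $\tau$ be the first time at which $\sum_{t\le\tau}\omega_k(\theta_t)\ge B$, or $\tau=T$ if there is none. Write $\Sigma=\sum_{t\le\tau}\omega_k(\theta_t)$, so that $\Sigma\le B+1$.

Let $\mathbb P^\tau$ and $\mathbb Q^\tau$ be the laws of $w$ together with the first $\tau$ answers. The stopped transcript is determined by $c_k$ and the full transcript. By the conditional independence above, we can therefore apply (19) to each of its queries. The chain rule and (4) give
$$\mathrm{KL}(\mathbb Q^\tau\|\mathbb P^\tau)\le C\,\mathbb E_{\mathbb Q}\sum_{t\le\tau}\big(q_{b_t}(|w-\theta_t|)-q_{b_t}(\rho_k(\theta_t))\big)^2\le C\Big(\frac{B+1}{\ell^2}+\frac T{N^2}\Big).$$
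For small $c_*$ and large $n$, this is at most $1/128$. By Pinsker's inequality, the total variation distance between $\mathbb P^\tau$ and $\mathbb Q^\tau$ is at most $1/16$.

Consider the events
$$E_1=\{\Sigma<B,\ \hat w=w\},\qquad E_2=\Big\{\sum_{t\le\tau}\omega_k(\theta_t)\mathbf 1\{\theta_t\in I_{k+1}\}>\Sigma/2\Big\}.$$
Both are determined by $w$ and the first $\tau$ answers, since $\Sigma<B$ implies $\tau=T$. Conditional independence gives $\mathbb Q(E_1)\le1/16$. Together with (17) and Markov's inequality, it also gives $\mathbb Q(E_2)\le1/8$. Hence $\mathbb P(E_1\cup E_2)\le1/4$.

With $\mathbb P$-probability at least $\frac23-\frac14>\frac13$, the learner succeeds and neither event occurs. In that case $\Sigma\ge B$, and at least half of $\Sigma$ comes from queries with $\theta_t\notin I_{k+1}$. Therefore
$$\mathbb E_{\mathbb P}\sum_{t\le T}\omega_k(\theta_t)\,\mathbf 1\{\theta_t\notin I_{k+1}\}\ge\frac B6.\tag{20}$$

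**Step 5: Summing over levels.** The expectation in (20) is under the same law $\mathbb P$ for every $k$. Summing over $0\le k\le m/2$ and applying (18) to each query gives
$$3T\ge\frac m2\cdot\frac B6=\Omega(\ell^3)=\Omega(\log^3n).$$
The claim for halfspace estimation follows from Remark 1. ∎
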